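\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{\bfseries Predicting Long Term Policy Value with Optimal\\ Exponential Tails from Black-Box Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-term value of a new policy can be predicted from short on-policy runs and long historical trajectories when the short runs are soft surrogates. \citet{nam} prove a high-probability bound for a doubly robust estimator in this setting. However, their bound contains the realized errors of two learned nuisance functions, so it yields exponential tails only if the learners already have them. What confidence can be reached with learners that are accurate only nine times out of ten? The usual remedy, a median over disjoint blocks, reaches confidence $1-\delta$ by dividing the training size by $\log(1/\delta)$. We show that dividing by $\sqrt{\log(1/\delta)}$ is enough whenever the learners tolerate a small change in the sampling law. Our estimator does not depend on $\delta$, and a matching lower bound holds at every level of tolerance. The main tool is an inequality for U-statistics whose exponent is quadratic in the number of blocks, where Hoeffding's is linear. We also lower the leading variance by using the initial state distribution that the two policies share.
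\end{abstract}

\section{INTRODUCTION}
A treatment policy is often judged by an outcome that takes years to arrive. If the policy uses actions that have never been tried, old records alone cannot evaluate it, and a full-length trial is slow. \citet{nam} run the new policy for a short time and use historical trajectories to predict the final return from the observed prefix. Their main theorem bounds the error of a cross-fitted doubly robust (DR) estimator with probability $1-\delta$. The bound consists mainly of a variance term and the product of the errors of two fitted nuisance functions, a regression and a density ratio.

These two errors are random, and the theorem does not control their tails. Many learners are guaranteed to be accurate only in expectation or with constant probability, and some provably have poor deviations \citep{audibert,adenali}. For such learners, Markov's inequality multiplies the product term by $1/\delta$. The classical repair splits the data into $R\asymp\log(1/\delta)$ blocks, trains on each, and takes a median. Each fit then sees only a fraction $1/R$ of the data. We ask how small $R$ can be.

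Two examples suggest the answer. Suppose a learner succeeds only if it sees a patient of one rare type, and a fraction $1/R$ of the data usually contains such a patient. The whole dataset contains none with probability $e^{-O(R)}$, which forces $R\gtrsim\log(1/\delta)$. This learner is fragile, because a tiny change in the population removes the rare type. Now suppose that the types are equally likely and the learner needs any two patients of the same type. No change in the population makes this harder. The whole dataset contains no such pair with probability $e^{-O(R^2)}$, which forces only $R\gtrsim\sqrt{\log(1/\delta)}$.

We prove that these examples are the worst cases. If the learners' guarantee survives a change of $\kappa$ nats in the law of their training sample, then the necessary and sufficient factor is
\[
R\asymp\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}{1+\kappa}.
\]
One estimator, built from medians over overlapping subsamples, attains this for all $\delta$ and $\kappa$ under the assumptions of \citet{nam} (Theorem~\ref{thm:main}). No estimator does better (Theorem~\ref{thm:lower}). Learners with a distribution-free bound on their expected quadratic excess risk always qualify for the square root. For them, consistency at any rate gives the Gaussian tail exponent of the estimator that knows both nuisances (Corollary~\ref{cor:exponent}). Finally, Theorem~\ref{thm:init} reduces the variance term itself.

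\section{RELATED WORK}
The DR estimator under covariate shift is analyzed asymptotically by \citet{autodml}, following \citet{dml}. \citet{cns} give a finite-sample Gaussian approximation for debiased estimators. The closest result to ours is the bound of \citet{nam}, recalled in Section~\ref{sec:dr}. \citet{bkw} and \citet{jin} show that the product of nuisance errors is unimprovable for black-box fits. They take the accuracy of the fits as given and do not track the confidence level. \citet{gu1}, \citet{gu2} and \citet{hu} determine faster rates when the estimator can search a known class of small Rademacher complexity. Least squares over such a class already has exponential tails. Our estimator has no access to a class and can only run the learners.

Boosting confidence by a median over disjoint blocks goes back to \citet{ny}; see \citet{minsker15} and \citet{hsu}. Medians over resamples were proposed by \citet{buhlmann}. For mean estimation they were analyzed by \citet{laforgue} and \citet{minsker22}, with subsamples of size $O(n/\log(1/\delta))$. A cost of $\sqrt{\log(1/\delta)}$ is known for particular testing problems, such as identity testing \citep{dgpp}. We know of no earlier reduction that achieves it for general learners.

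Our proof combines two known devices. Conditioning on the bad event and tracking relative entropy is due to \citet{csiszar} and \citet{marton}. Revealing some coordinates to make the others nearly independent is the pinning argument \citep{montanari,rt}. It also underlies entropy proofs of de Finetti's theorem \citep{gk} and the subsampling reduction of \citet{bv} between contamination models. The new step is the weighted summation in Theorem~\ref{thm:ustat}, which improves the exponent of \citet{hoeffding}. Our lower bound hides the instances of the usual product lower bound behind the secret sharing scheme of \citet{shamir}. The control variate in Theorem~\ref{thm:init} comes from semi-supervised estimation and data fusion \citep{zbc,ll}.

\section{Problem Setting \& Notation}
A decision process, not necessarily Markov, runs for $H$ steps and produces a return $G$. The prefix $\tau=(s_0,r_0,\dots,s_h,r_h)$ records the states and rewards up to time $h$. The behavior policy $\pi_b$ and the target policy $\pi_e$ may use different actions, but they share the law of $s_0$.

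Let $P$ be the law of $(\tau,G)$ under $\pi_b$, and let $Q$ be the law of $\tau$ under $\pi_e$. We observe $N$ draws $\mathcal D_b$ from $P$ and $M$ draws $\mathcal D_e$ from $Q$, all independent. The goal is to estimate $V^{\pi_e}=\E_{\pi_e}G$. The nuisance functions are
\[
f(\tau)=\E_P[G\mid\tau],\qquad w(\tau)=\frac{dQ}{dP_\tau}(\tau).
\]
We write $Pg=\E_Pg$ and $\|g\|^2=Pg^2$. Relative entropy is $\KL$, and $\kl(u\|p)$ is its value for two Bernoulli laws. The letters $c,C$ denote positive universal constants. All spaces are standard Borel. A \emph{learner} is a measurable, possibly randomized map from a historical and an on-policy sample to a function of $\tau$.

\section{Assumptions}
The first two assumptions are those of \citet{nam}, with returns rescaled to $[0,1]$. They are in force throughout.

\begin{assumption}[Soft surrogacy]\label{a:sur}
$\E_{\pi_e}[G\mid\tau]=\E_{\pi_b}[G\mid\tau]$ for $Q$-almost every $\tau$.
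\end{assumption}
Averaging over $Q$ gives $V^{\pi_e}=Qf$.

\begin{assumption}[Coverage and boundedness]\label{a:bdd}
$G\in[0,1]$, and $w$ exists and is at most a known $B\ge1$. The regression learner returns functions with values in $[0,1]$, and the ratio learner returns functions with values in $[0,B]$.
\end{assumption}

Our main theorem assumes nothing else about the learners. It measures them as follows.

\begin{definition}[Typical error]\label{d:rho}
For an integer $1\le R\le\min(N,M)/2$, put $n_R=\lfloor N/(2R)\rfloor$ and $m_R=\lfloor M/(2R)\rfloor$. For a \emph{tolerance} $\kappa\in[0,\infty)$, let $\rho_f(R,\kappa)$ be the smallest $r\ge0$ such that $\Pr(\|\hat f-f\|>r)\le0.1$ whenever $\hat f$ is trained on $n_R$ draws from a law $P'$ and $m_R$ draws from a law $Q'$ with
\[
n_R\KL(P'\|P)+m_R\KL(Q'\|Q)\le\kappa .
\]
Define $\rho_w(R,\kappa)$ in the same way. For larger $R$, set both to $\infty$.
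\end{definition}
The target function and the norm always refer to the true laws. Thus $\rho_f(R,0)$ is the ordinary $90\%$ quantile of the error.

The next assumption is used only in two corollaries. It refers to the quadratic losses
\begin{equation}\label{eq:loss}
\Lambda_f(g)=P(g-G)^2,\qquad\Lambda_w(g)=Pg^2-2Qg ,
\end{equation}
the second of which is due to \citet{kanamori}. Up to additive constants, they equal $\|g-f\|^2$ and $\|g-w\|^2$.

\begin{assumption}[Expected excess risk]\label{a:risk}
For each learner and each training size, there are a number $s\ge0$ and a class $\mathcal G$ of functions with the learner's range such that, under all sampling laws $(P',Q')$,
\[
\E\,\Lambda'(\hat g)\le\inf_{g\in\mathcal G}\Lambda'(g)+s^2 .
\]
Here $\Lambda'$ is the learner's loss in \eqref{eq:loss}, computed under $(P',Q')$.
\end{assumption}
At training size $(n_R,m_R)$ we write $\alpha_f(R)=s+\inf_{g\in\mathcal G}\|g-f\|$, and likewise $\alpha_w(R)$. The estimator knows neither $\mathcal G$ nor $s$.

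\section{Estimators}
Split each dataset into $K\ge2$ equal folds. For simplicity, let $2K$ divide $N$ and $M$. For a part $I$ of the data with empirical laws $P_I$ and $Q_I$, set
\begin{equation}\label{eq:score}
V_I(g,a)=Q_Ig+P_I[a\,(G-g)] .
\end{equation}

\subsection{Doubly robust estimator}\label{sec:dr}
Let $\hat f^{(k)}$ and $\hat w^{(k)}$ be trained outside fold $k$, with realized errors $\epsilon_f^{(k)}=\|\hat f^{(k)}-f\|$ and $\epsilon_w^{(k)}=\|\hat w^{(k)}-w\|$. The estimator $\hat V_{\rm dr}$ evaluates \eqref{eq:score} at these fits on fold $k$ and averages over $k$. Put $\sigma_e^2=\Var_Q(f)$ and $\sigma_b^2=P[w^2(G-f)^2]$. With $L'=\log(4K/\delta)$, \citet{nam} show that with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\hat V_{\rm dr}-V^{\pi_e}|\le\sqrt{\frac{2\sigma_e^2L'}{M}}+\sqrt{\frac{2\sigma_b^2L'}{N}}+\frac1K\sum_{k}\epsilon_f^{(k)}\epsilon_w^{(k)}+\mathrm{Rem}.
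\end{equation}
Their proof gives a remainder of order
\[
\max_k\|\hat f^{(k)}-f\|_{L_2(Q)}\sqrt{\frac{KL'}M}+\max_k\big(B\epsilon_f^{(k)}+\epsilon_w^{(k)}\big)\sqrt{\frac{KL'}N}+\frac{KL'}M+\frac{BKL'}N .
\]

\subsection{Median-bagged doubly robust estimator}
Algorithm~\ref{alg} keeps these fits as candidates. It adds one median of subsample fits for each dyadic subsample size, and chooses among the candidates on held-out data. A half-fold contains $N_0=N/(2K)$ historical and $M_0=M/(2K)$ on-policy points. The penalties use
\begin{equation}\label{eq:gamma}
\gamma_f^2=\frac1{N_0},\qquad\gamma_w^2=\frac{B^2}{N_0}+\frac B{M_0}.
\end{equation}

\begin{algorithm}[ht]
\caption{Median-bagged DR estimation}\label{alg}
\begin{algorithmic}
\FOR{$k=1$ {\bfseries to} $K$}
\STATE Set $f_0=\hat f^{(k)}$ and $w_0=\hat w^{(k)}$.
\FOR{each $\ell\ge1$ with $R=2^\ell\le\min(N,M)/2$}
\STATE From the data outside fold $k$, draw $R^2$ independent ordered subsamples of sizes $(n_R,m_R)$, each without replacement. Run both learners on each.
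\STATE Let $f_\ell$ and $w_\ell$ be the pointwise lower medians of the resulting fits.
\ENDFOR
\FOR{each half $I$ of fold $k$}
\STATE Compute the empirical versions $\hat\Lambda_f,\hat\Lambda_w$ of \eqref{eq:loss} on the other half.
\STATE Let $\tilde f$ minimize $\hat\Lambda_f(f_\ell)+10\gamma_f^2\ell$, and let $\tilde w$ minimize $\hat\Lambda_w(w_\ell)+10\gamma_w^2\ell$.
\STATE Record $V_I(\tilde f,\tilde w)$.
\ENDFOR
\ENDFOR
\STATE {\bfseries Return:} the average $\hat V$ of the $2K$ recorded values.
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $\delta$ nor $\kappa$. If only one confidence level matters, the loop over $\ell$ can stop at the value of $R$ in Theorem~\ref{thm:main}.

\section{THEORY}
Write $\sigma^2=\sigma_e^2/M+\sigma_b^2/N$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Exponential Tails from Typical Errors]\label{thm:main}
Let $\delta\in(0,1)$, $\kappa\ge0$ and $L=\log(40K/\delta)$. Let $R$ be the smallest power of two with
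\[
R\ge\max\Big\{\sqrt{50L},\ \frac{10L}{\max(1,\kappa)}\Big\}.
\]
Put $\bar\epsilon_f^{(k)}=\min\{\epsilon_f^{(k)},\rho_f(R,\kappa)\}$ and $\bar\epsilon_w^{(k)}=\min\{\epsilon_w^{(k)},\rho_w(R,\kappa)\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\hat V-V^{\pi_e}|\le\sqrt{2\sigma^2\log(4/\delta)}
+\frac CK\sum_{k=1}^K\big(\bar\epsilon_f^{(k)}+\gamma_f\sqrt L\big)\big(\bar\epsilon_w^{(k)}+\gamma_w\sqrt L\big)+\frac{CKL}M .
\end{equation}
\end{theorem}

The first term is no larger than the first two terms of \eqref{eq:old}. Using $\bar\epsilon\le\epsilon$ and expanding the product recovers the other terms of \eqref{eq:old} up to constants, with the $L_2(Q)$ error replaced by its upper bound $\sqrt B\epsilon_f^{(k)}$. The gain comes from $\bar\epsilon\le\rho$. This makes the bound deterministic, and it involves only $90\%$ quantiles however small $\delta$ is. The case $\kappa=0$ has the classical cost $R\asymp L$. For $\kappa\ge\sqrt{2L}$ the cost is $R\asymp\sqrt L$. Assumption~\ref{a:risk} supplies this tolerance.

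\begin{corollary}\label{cor:risk}
Under Assumption~\ref{a:risk}, let $R$ be the smallest power of two with $R\ge\sqrt{50L}$, and suppose $2R\le\min(N,M)$. Then \eqref{eq:main} holds, for a larger $C$, with $\alpha_f(R)$ and $\alpha_w(R)$ in place of $\bar\epsilon_f^{(k)}$ and $\bar\epsilon_w^{(k)}$.
\end{corollary}

\citet{nam} deduce from \eqref{eq:old} that consistent learners give a consistent estimator. Here they give the Gaussian exponent, with no condition on their rates.

\begin{corollary}\label{cor:exponent}
Fix $P,Q,K,B$ with $\sigma_e^2+\sigma_b^2>0$, and let $N=M\to\infty$. Suppose Assumption~\ref{a:risk} holds and $\alpha_f,\alpha_w\to0$ as the training size grows. Then
\[
\limsup_{t\downarrow0}\ \limsup_{N\to\infty}\ \frac{\log\Pr(|\hat V-V^{\pi_e}|>t)}{Nt^2}\le-\frac1{2(\sigma_e^2+\sigma_b^2)} .
\]
\end{corollary}
At $\delta=e^{-xN}$, disjoint blocks have bounded size, so the learners never become accurate on them. Our subsamples have size of order $\sqrt{N/x}$.

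The square root comes from the following inequality, which holds for arbitrary laws $P$ and $Q$.

\begin{theorem}[Quadratic Exponent for U-Statistics]\label{thm:ustat}
Take at least $Rn$ draws from $P$ and at least $Rm$ draws from $Q$, all independent, where $R\ge1$ is an integer. Let $\phi$ be a $[0,1]$-valued function of $n$ points of the first sample and $m$ of the second. Let $U$ be its average over all ordered selections without replacement. Suppose that
\[
\E_{P'^{\,n}\otimes Q'^{\,m}}\,\phi\le p\quad\text{whenever}\quad n\KL(P'\|P)+m\KL(Q'\|Q)\le\kappa .
\]
Then for $\eta>0$ and $p+\eta\le u\le1$,
\[
\log\frac1{\Pr(U\ge u)}\ge\max\left\{R\,\kl(u\|p),\ \min\Big[\frac{R(R+1)}2\,\kl(u-\eta\|p),\ \eta R\kappa\Big]\right\}.
\]
\end{theorem}
The first entry of the maximum is the bound of \citet{hoeffding}. If the hypothesis holds for all $\kappa$, the second gives $\Pr(U=1)\le p^{R(R+1)/2}$. This exponent is sharp within a factor of two. To see this, take one sample of size $Rn$ from the uniform law on $S$ cells, and let $\phi$ indicate that $n$ points are distinct. The uniform law maximizes $\E\phi$; call the maximum $p$. As $n\to\infty$ with $n^2/S$ fixed, $\log\Pr(U=1)/\log p\to R^2$.

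We next show that the value of $R$ in Theorem~\ref{thm:main} is optimal among all estimators.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $M\le N$, $B\ge2$, $\kappa\ge0$, $0<\delta\le1/64$ and $L_0=\log(1/\delta)$. Put
\[
R_0=\Big\lceil\max\Big\{\frac{\sqrt{L_0}}{32},\ \frac{L_0}{320(1+\kappa)}\Big\}\Big\rceil .
\]
Let $r_f,r_w$ be nonnegative nondecreasing functions on the positive integers with
\begin{equation}\label{eq:range}
\sqrt{L_0/N}\le r_f(R_0)\le B^{-1/2},\qquad\sqrt{BL_0/M}\le r_w(R_0)\le B^{1/2}.
\end{equation}
There are two learners and a finite family of decision processes with the following properties. Each process satisfies Assumptions~\ref{a:sur} and~\ref{a:bdd} and
\begin{equation}\label{eq:curves}
\rho_f(R,\kappa)\le r_f(R),\quad\rho_w(R,\kappa)\le r_w(R)\qquad\text{for all }R\le M/2 .
\end{equation}
Every estimator, on some process in the family, has error at least $c\Psi$ with probability greater than $\delta$, where
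\[
\Psi=\sqrt{L_0/M}+\sqrt{BL_0/N}+r_f(R_0)\,r_w(R_0).
\]
\end{theorem}
Condition \eqref{eq:range} places the errors between the parametric scale and the scale at which their product is of constant order.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose also that $r_f(2R)\le2r_f(R)$ and $r_w(2R)\le2r_w(R)$. Take $K=2$ and truncate $\hat V$ to $[0,1]$. For all learners and processes satisfying \eqref{eq:curves}, its error is at most $C\Psi$ with probability at least $1-\delta$. Hence $\Psi$ is the minimax error at confidence $1-\delta$, up to constants.
\end{corollary}

Finally, we improve the variance term. Let $v(s_0)=\E_Q[f(\tau)\mid s_0]$. Since both datasets have the same law of $s_0$, both can be used to estimate the mean of $v$. Suppose a third learner returns $[0,1]$-valued functions of $s_0$. Build candidates $v_\ell$ as in Algorithm~\ref{alg}, and define $\bar\epsilon_v^{(k)}$ as in Theorem~\ref{thm:main}, with target $v$. After choosing $\tilde f$ on the validation half $I'$, let $\tilde v$ minimize $Q_{I'}(v_\ell-\tilde f)^2+10\ell/M_0$. Add $\frac N{N+M}(P_I-Q_I)\tilde v$ to the recorded value.

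\begin{theorem}[Smaller Variance]\label{thm:init}
The resulting estimator satisfies \eqref{eq:main} with the extra term $\frac CK\sum_k\bar\epsilon_v^{(k)}\sqrt{KL/M}$, and with $\sigma^2$ replaced by
\[
\sigma_*^2=\frac{\E_Q\Var_Q(f\mid s_0)}M+\frac{\Var(v)}{N+M}+\frac{\sigma_b^2}N\ \le\ \sigma^2 .
\]
\end{theorem}
If the dynamics and the target policy are deterministic, as in the HIV simulator used by \citet{nam}, the term of order $1/M$ in the variance vanishes.

\section{Examples}
The following comparisons are analytic.

\paragraph{Learners that sometimes fail.}
Let $G\equiv1$ and $w\equiv B=1$. Suppose each call to either learner independently returns the constant $0$ with probability $0.1$, and the constant $1$ otherwise. At every sample size, $\hat V_{\rm dr}$ has error $1$ with probability $10^{-2K}$. So no better analysis of $\hat V_{\rm dr}$ could give Theorem~\ref{thm:main}. Here $\sigma=\rho_f=\rho_w=0$, and our error is $O(KL/\min(N,M))$ once $N,M\ge40L$.

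\paragraph{Polynomial learning curves.}
Let $N=M\ge40L$, with $K$ and $B$ fixed. Suppose Assumption~\ref{a:risk} holds, with $\alpha_f,\alpha_w$ bounded and $\alpha_f\alpha_w=O(n^{-\beta})$ at training size $n$. Each method below has error at most a constant times $\sqrt{L/N}$ plus the listed term.
\begin{center}
\begin{tabular}{@{}lc@{}}
\toprule
Method & Nuisance term\\
\midrule
Bound \eqref{eq:old} with Markov's inequality & $N^{-\beta}/\delta$\\
Median over disjoint blocks & $(L/N)^\beta$\\
Corollary~\ref{cor:risk} & $(\sqrt L/N)^\beta$\\
\bottomrule
\end{tabular}
\end{center}
For $\beta\ge1/2$, the last two entries are both at most $\sqrt{L/N}$. For $0<\beta<1/2$, the second always exceeds $\sqrt{L/N}$, while ours is at most $\sqrt{L/N}$ once $L\ge N^{(1-2\beta)/(1-\beta)}$.

\paragraph{Selective attrition.}
The gain can be polynomial at a fixed confidence level. In the previous example, draw $N+J$ points for each dataset, and let an adversary who sees them delete $J$ from each. A union bound over the deleted sets shows that our bounds hold with $\delta$ replaced by $\delta/\binom{N+J}J^2$. For $J\asymp\sqrt N$, $\beta=1/3$ and fixed $\delta$, Corollary~\ref{cor:risk} gives error $N^{-1/4}$ up to logarithms. The bound for disjoint blocks gives $N^{-1/6}$.

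\section{Discussion \& Conclusion}
Exponential tails for the policy value do not require exponential tails for the nuisance learners. The cost is a smaller training size, and we have determined it up to constants as a function of the confidence level and the learners' tolerance. Theorem~\ref{thm:main} uses the decision process only through $V^{\pi_e}=Qf$, so it applies to any bounded mean under bounded covariate shift.

Our constants outside the variance term are not optimized, and we have not tested the estimator numerically. The lower bound concerns learners described by Definition~\ref{d:rho}, with $M\le N$. We do not know whether the square root is also necessary under the stronger Assumption~\ref{a:risk}.

\appendix
\section{Theory}\label{app}
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $\xi_i$ are independent, $|\xi_i|\le b$ and $\sum_i\Var(\xi_i)\le\varsigma^2$, then
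\begin{equation}\label{eq:bern}
\Pr\Big(\sum_i(\xi_i-\E\xi_i)>\sqrt{2\varsigma^2x}+bx\Big)\le e^{-x}.
\end{equation}

\subsection{The U-Statistic Inequality}
\begin{proof}[Proof of Theorem~\ref{thm:ustat}]
Assume $\Pr(U\ge u)=e^{-D}>0$, and let $\mu$ be the law of the data given $U\ge u$. Its relative entropy from the unconditioned law is $D$. Since $U$ is symmetric, $\mu$ is invariant under permutations within each sample. Form $R$ disjoint blocks $Z_1,\dots,Z_R$, each with $n$ points of the first sample and $m$ of the second. By invariance,
\begin{equation}\label{eq:big}
\E_\mu\phi(Z_t)=\E_\mu U\ge u\quad\text{for every }t .
\end{equation}

\emph{Step 1: split the entropy of a block.}
Let $\Pi=P^n\otimes Q^m$. For $0\le t<R$, let $\nu_t$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$ under $\mu$. Let $\bar\nu_t$ be the product of its one-point marginals. By invariance, $\bar\nu_t=P_t^n\otimes Q_t^m$ for some random laws $P_t,Q_t$. Put
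\[
\Delta_t=\E_\mu\KL(\nu_t\|\Pi),\qquad A_t=\E_\mu\KL(\bar\nu_t\|\Pi),\qquad\Gamma_t=\E_\mu\KL(\nu_t\|\bar\nu_t).
\]
The chain rule gives $\sum_{t<R}\Delta_t\le D$. Because $\Pi$ is a product law, $\Delta_t=A_t+\Gamma_t$.

\emph{Step 2: show that $A_t\ge\Delta_{t-1}$ for $1\le t<R$.}
For a point $X$ and a set $\mathcal S$ of other points, let $d(X\mid\mathcal S)$ be the expected relative entropy of the $\mu$-conditional law of $X$ given $\mathcal S$ from its original law, $P$ or $Q$. By convexity of relative entropy, $d(X\mid\mathcal S)$ is nondecreasing in $\mathcal S$.

Order the points block by block. For $X$ in block $t$, let $\mathcal S_X$ be the set of its predecessors, and let $X'$ be the point in the same position of block $t+1$. Swapping $X$ and $X'$ preserves $\mu$ and fixes $\mathcal S_X$. The chain rule therefore gives
\[
\Delta_{t-1}=\sum_{X}d(X\mid\mathcal S_X)=\sum_Xd(X'\mid\mathcal S_X)\le\sum_Xd(X'\mid Z_1,\dots,Z_t)=A_t .
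\]

\emph{Step 3: sum over blocks.}
By Steps 1 and 2, $\Delta_0\ge\Gamma_0$ and $\Delta_t\ge\Delta_{t-1}+\Gamma_t$. So $\Delta_t$ is nondecreasing, $\Delta_t\ge\Gamma_0+\dots+\Gamma_t$, and
\[
\sum_{t=0}^{R-1}(R-t)\Gamma_t\le D .
\]
Draw $T\in\{0,\dots,R-1\}$ independently of the data, with probabilities proportional to $R-t$. Then
\begin{equation}\label{eq:two}
\E\,\Gamma_T\le\frac{2D}{R(R+1)},\qquad\E A_T\le\E\Delta_T\le\frac DR .
\end{equation}
The last inequality holds because the weights decrease in $t$ while $\Delta_t$ does not.

\emph{Step 4: compare with independent sampling.}
By \eqref{eq:big}, $\E_\Pi\phi\le p$ and data processing, $\Delta_0\ge\kl(u\|p)$. Thus $D\ge R\,\kl(u\|p)$.

For the other bound, we may suppose $D<\eta R\kappa$. By \eqref{eq:two} and Markov's inequality, the event $F=\{\KL(\bar\nu_T\|\Pi)\le\kappa\}$ has probability at least $1-\eta$. Consider two experiments. Both draw $T$ and then $Z_1,\dots,Z_T$ from $\mu$. The first then draws $Z$ from $\nu_T$, and the second draws $Z$ from $\bar\nu_T$. Their relative entropy is $\E\,\Gamma_T$. The variable $\phi(Z)\mathbf 1_F$ has mean at least $u-\eta$ in the first experiment, by \eqref{eq:big}. It has mean at most $p$ in the second, by hypothesis. Data processing and \eqref{eq:two} give $\kl(u-\eta\|p)\le2D/(R(R+1))$.
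\end{proof}

\subsection{Medians and Validation}
In this subsection $(g^*,g_\ell,\gamma,\rho)$ stands for either $(f,f_\ell,\gamma_f,\rho_f)$ or $(w,w_\ell,\gamma_w,\rho_w)$, in a fixed fold.

\begin{lemma}\label{lem:med}
Let $R=2^\ell$ be as in Theorem~\ref{thm:main}, with $2R\le\min(N,M)$. With probability at least $1-2e^{-L}$, we have $\|g_\ell-g^*\|^2\le6\rho(R,\kappa)^2$.
\end{lemma}
\begin{proof}
Call a fit bad if its error exceeds $r=\rho(R,\kappa)$. Let $\phi$ be the probability of a bad fit given the subsample. The training data contain at least $Rn_R$ historical and $Rm_R$ on-policy points, so Theorem~\ref{thm:ustat} applies with $p=\eta=0.1$ and $u=0.3$. We have $\kl(0.2\|0.1)>0.04$ and $\kl(0.3\|0.1)>0.15$. If $\kappa\ge1$, the exponent is at least $\min(R^2/50,R\kappa/10)\ge L$. If $\kappa<1$, it is at least $0.15R\ge L$. So $\Pr(U\ge0.3)\le e^{-L}$.

Given the training data, the $R^2$ fits are independently bad with probability $U$. If $U<0.3$, Hoeffding's inequality shows that the fraction $\theta$ of good fits is at least $0.6$, except with probability $e^{-R^2/50}\le e^{-L}$.

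At each $\tau$, at least half of the fits are at least as far from $g^*(\tau)$ as the median is. At least $(\theta-\frac12)R^2$ of these are good. Summing the squared errors of the good fits and integrating gives $(\theta-\frac12)\|g_\ell-g^*\|^2\le\theta r^2$. Finally, $\theta/(\theta-\frac12)\le6$.
\end{proof}

The next lemma is the standard hold-out argument \citep{massart}.

\begin{lemma}\label{lem:val}
Condition on the candidates and fix an index $\ell$. With probability at least $1-e^{-L}$, the selected candidate $\tilde g$ satisfies
\[
\|\tilde g-g^*\|^2\le3\|g_\ell-g^*\|^2+20\gamma^2(L+1+\ell).
\]
\end{lemma}
\begin{proof}
Put $e_j=\|g_j-g^*\|$ and $u=g_j-g_\ell$. The difference $\hat\Lambda(g_j)-\hat\Lambda(g_\ell)$ is a sum of independent terms with total mean $e_j^2-e_\ell^2$. For the regression, the terms are $u(g_j+g_\ell-2G)/N_0$. For the ratio, they are $u(g_j+g_\ell)/N_0$ and $-2u/M_0$, and $Qu^2\le B\|u\|^2$. In both cases the total variance is at most $4\gamma^2\|u\|^2$, and each term is at most $2\gamma^2$ in absolute value.

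Apply \eqref{eq:bern} with $x=L+1+j$. The deviation is at most
\[
\sqrt{8x}\,\gamma\|u\|+2\gamma^2x\le\tfrac14\|u\|^2+10\gamma^2x\le\tfrac12(e_j^2+e_\ell^2)+10\gamma^2x .
\]
Since $\sum_{j\ge0}e^{-1-j}<1$, with probability at least $1-e^{-L}$ every $j$ satisfies
\[
\tfrac12e_j^2\le\tfrac32e_\ell^2+\hat\Lambda(g_j)-\hat\Lambda(g_\ell)+10\gamma^2(L+1+j).
\]
The selected $j$ has $\hat\Lambda(g_j)-\hat\Lambda(g_\ell)\le10\gamma^2(\ell-j)$, which gives the claim.
\end{proof}

\subsection{Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The average of $V_I(f,w)$ over all half-folds has mean $V^{\pi_e}$ and variance $\sigma^2$. Note that $B/N\le B/N_0\le\gamma_f\gamma_w$. By \eqref{eq:bern}, with probability at least $1-\delta/2$ its error is at most
\begin{equation}\label{eq:oracle}
\sqrt{2\sigma^2\log(4/\delta)}+L/M+\gamma_f\gamma_wL .
\end{equation}

Fix a half $I$ of fold $k$, and put $e_f=\|\tilde f-f\|$ and $e_w=\|\tilde w-w\|$. Since $L>4$ and $R\le20L$, we have $\log_2R\le2L$. Apply Lemma~\ref{lem:val} with the more accurate of the candidates $0$ and $\log_2R$, or with candidate $0$ if the other is absent. Together with Lemma~\ref{lem:med}, this gives $e_f^2\le18(\bar\epsilon_f^{(k)})^2+80\gamma_f^2L$, and likewise for $w$. Hence
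\begin{equation}\label{eq:e}
e_f\le9\big(\bar\epsilon_f^{(k)}+\gamma_f\sqrt L\big),\qquad e_w\le9\big(\bar\epsilon_w^{(k)}+\gamma_w\sqrt L\big).
\end{equation}

The functions $\tilde f,\tilde w$ are independent of the data in $I$. Condition on them and write
\[
W_I=V_I(\tilde f,\tilde w)-V_I(f,w)=Q_I(\tilde f-f)+P_I\big[(\tilde w-w)(G-\tilde f)-w(\tilde f-f)\big].
\]
Its mean is $-P[(\tilde w-w)(\tilde f-f)]$, which is at most $e_fe_w$ in absolute value. Its variance is at most
\[
\frac{Be_f^2}{M_0}+\frac{2e_w^2+2B^2e_f^2}{N_0}\le2\big(\gamma_w^2e_f^2+\gamma_f^2e_w^2\big).
\]
Its summands are bounded by $\max(1/M_0,2B/N_0)$. So with probability at least $1-2e^{-L}$,
\[
|W_I|\le2\big(e_f+\gamma_f\sqrt L\big)\big(e_w+\gamma_w\sqrt L\big)+L/M_0 .
\]
Insert \eqref{eq:e}, average over $I$, and add \eqref{eq:oracle}. This gives \eqref{eq:main}. Over all folds, the median, validation and evaluation steps each fail with probability at most $4Ke^{-L}$, and $12Ke^{-L}\le\delta/2$.
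\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $|u|\le b$, and let $p,p'$ be densities of $P,P'$. Put $d^2=\int(\sqrt{p'}-\sqrt p)^2\le\KL(P'\|P)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:hell}
|(P'-P)u|\le d\Big(\int u^2(\sqrt{p'}+\sqrt p)^2\Big)^{1/2}\le2d\,\|u\|_{L_2(P)}+bd^2 ,
\end{equation}
and the same holds for $Q,Q'$.

Take $(P',Q')$ as in Definition~\ref{d:rho}. Let $\gamma_R$ be the quantity in \eqref{eq:gamma} with $(n_R,m_R)$ in place of $(N_0,M_0)$. Apply \eqref{eq:hell} to the loss differences in the proof of Lemma~\ref{lem:val}. For either loss and any $g\in\mathcal G$,
\begin{align*}
\big|\Lambda(\hat g)-\Lambda(g)-\Lambda'(\hat g)+\Lambda'(g)\big|
&\le4\sqrt{2\kappa}\,\gamma_R\|\hat g-g\|+2\gamma_R^2\kappa\\
&\le\tfrac12\|\hat g-g^*\|^2+\tfrac12\|g-g^*\|^2+34\gamma_R^2\kappa .
\end{align*}
Take expectations under $(P',Q')$ and use Assumption~\ref{a:risk}:
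\[
\E\|\hat g-g^*\|^2\le3\|g-g^*\|^2+2s^2+68\gamma_R^2\kappa .
\]
By Markov's inequality, $\rho(R,\kappa)\le C(\alpha(R)+\gamma_R\sqrt\kappa)$. Choose $\kappa=\sqrt{2L}$, for which Theorem~\ref{thm:main} uses the stated $R$. We have $n_R\ge N_0/R$, $m_R\ge M_0/R$ and $R\kappa\le20L$. Thus $\gamma_R^2\kappa\le20\gamma^2L$, and this term is absorbed in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Write $\sigma_0^2=\sigma_e^2+\sigma_b^2$. Fix $x>0$ and take $\delta=e^{-xN}$. Then $R=O(\sqrt N)$, so $n_R=m_R\to\infty$. The bound of Corollary~\ref{cor:risk} has limit superior at most $\sqrt{2\sigma_0^2x}+C'x$, where $C'$ depends only on $K$ and $B$. For $\eta\in(0,1)$ and $x=(1-\eta)t^2/(2\sigma_0^2)$, this is less than $t$ when $t$ is small. Hence $\Pr(|\hat V-V^{\pi_e}|>t)\le e^{-xN}$ for large $N$. Let $t\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

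\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Here $L\le3L_0$, so the $R$ of Theorem~\ref{thm:main} is at most $CR_0$. If $2R>M$, then $L_0\ge cM$ and truncation gives the claim. Otherwise, the doubling condition gives $\bar\epsilon_f^{(k)}\le Cr_f(R_0)$ and $\bar\epsilon_w^{(k)}\le Cr_w(R_0)$. By \eqref{eq:range},
\[
\gamma_f\sqrt L\le Cr_f(R_0),\qquad r_f(R_0)\gamma_w\sqrt L\le C\big(\sqrt{BL_0/N}+\sqrt{L_0/M}\big),\qquad L_0\le M .
\]
Also $\sigma^2\le1/M+B/N$, since $Pw^2\le B$. Substitute these in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $\lambda=N/(N+M)$. With the true functions, the estimator averages $f-\lambda v$ over $\mathcal D_e$ and $w(G-f)+\lambda v$ over $\mathcal D_b$, and adds the two. Since $Pv=Qv$, its mean is $V^{\pi_e}$. Its variance is
\[
\frac{\E_Q\Var_Q(f\mid s_0)+(1-\lambda)^2\Var(v)}M+\frac{\sigma_b^2+\lambda^2\Var(v)}N=\sigma_*^2 .
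\]
So \eqref{eq:oracle} holds with $\sigma_*$ and with its last term doubled.

The choice of $\tilde f$ uses no on-policy validation points. Given $\tilde f$ and the candidates, choosing $\tilde v$ is therefore the regression case of Lemma~\ref{lem:val}, with $M_0$ points and target $v'=\E_Q[\tilde f\mid s_0]$. Functions of $s_0$ have the same norm under $P$ and $Q$, so $\|v'-v\|\le\sqrt B\,e_f$. Lemma~\ref{lem:med} applies to $v$ unchanged. Hence
\[
e_v:=\|\tilde v-v\|\le C\big(\bar\epsilon_v^{(k)}+\sqrt B\,e_f+\sqrt{L/M_0}\big).
\]
The new part of $W_I$ is $\lambda(P_I-Q_I)(\tilde v-v)$. It has conditional mean zero, variance at most $e_v^2/M_0$, and summands bounded by $1/M_0$. By \eqref{eq:bern}, its absolute value is at most $e_v\sqrt{2L/M_0}+L/M_0$ with probability at least $1-2e^{-L}$. The contribution $e_f\sqrt{BL/M_0}\le e_f\gamma_w\sqrt L$ is absorbed in the product in \eqref{eq:main}. The new events add $8Ke^{-L}$ to the failure probability, and $20Ke^{-L}=\delta/2$.
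\end{proof}

\subsection{Lower Bound}
We use standard testing bounds \citep[Chapter 2]{tsybakov}. Any test between two laws has average error at least $\frac14e^{-\KL}$, and at least $\frac12(1-\frac12\sqrt{\chi^2})$. Also, by data processing, every event $A$ satisfies
\begin{equation}\label{eq:event}
\mu(A)\le\frac{\KL(\mu\|\nu)+\log2}{\log(1/\nu(A))}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first build hard instances whose nuisances are close to fixed functions. We then put tags in the initial states that usually reveal the instance to the learners, but reveal nothing with probability at least $\sqrt\delta$. Note that \eqref{eq:range} implies $BL_0\le N$ and $L_0\le M$.

\emph{Step 1: base instances.}
Take $h=1$ and $H=2$. The two policies use different first actions, which determine the law of $s_1\in\{\circ\}\cup\{-1,1\}^d$, where $d=2^{N+M+2}$. The only reward is $G=s_2$, which is Bernoulli with mean $f(s_1)$ under every action. So Assumption~\ref{a:sur} holds.

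Put $\zeta=2/B$. Under $P$, the state $s_1$ is uniform on the cube with probability $\zeta$, and equals $\circ$ otherwise. Set $f(\circ)=1/2$. Under $Q$, the state $s_1=x$ lies in the cube, with a density $q(x)\le2$ relative to the uniform law. Then $w=q/\zeta\le B$ on the cube, and $w(\circ)=0$. We use one of three families, according to which term of $\Psi$ is largest. Each has a null instance with $q=1$.
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
 & Null $f$ & Alternative $(f,q)$ & Parameters & Gap in value\\
\midrule
(i) & $\frac12$ & $(\frac12+ax_i,\ 1+bx_i)$, $i\le d$ & $a=\frac{r_f(R_0)}{4\sqrt\zeta}$, $b=\frac{r_w(R_0)\sqrt\zeta}2$ & $ab$\\[3pt]
(ii) & $\frac12$ & $(\frac12+a,\ 1)$ & $a=\frac18\sqrt{L_0/(\zeta N)}$ & $a$\\[3pt]
(iii) & $\frac{1+x_1}2$ & $(\frac{1+x_1}2,\ 1+bx_1)$ & $b=\frac14\sqrt{L_0/M}$ & $b/2$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:range}, $a\le1/4$ and $b\le1$. When $f$ changes, it moves by $a\sqrt\zeta\le r_f(R_0)$ in norm. When $w$ changes, it moves by $b/\sqrt\zeta\le r_w(R_0)$. The gap in the chosen family is at least $2c\Psi$ for a universal $c$.

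Give the null prior mass $1/2$, and spread the rest evenly over the alternatives. In (i), the likelihood ratio of alternative $i$ is a product of factors $1+2ax_i(2G-1)$ and $1+bx_i$, each at most $2$. The ratios for distinct $i$ are uncorrelated under the null. Their mixture thus has $\chi^2\le2^{N+M}/d=1/4$, and every test has average error at least $3/8$. In (ii) and (iii), the relative entropy from the null is at most $4N\zeta a^2=L_0/16$ and $Mb^2=L_0/16$ respectively, so the average error is at least $\delta^{1/16}/4$. Both bounds exceed $\sqrt\delta$. Hence every estimator, even a randomized one, misses by at least $c\Psi$ with average probability greater than $\sqrt\delta$.

\emph{Step 2: the learners.}
If $R_0=1$, let the learners return the null nuisances. Then \eqref{eq:curves} holds and the proof is complete. Otherwise, put $R_*=R_0-1$ and $n=n_{R_*}\ge N/(4R_*)$. Let $\theta$ index the base instances. We make $s_0$ a tag that is independent of $(s_1,G)$ and has the same law under both policies. This does not change $f$, $w$ or the value.

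The learners try to decode $\theta$ from their historical tags. They return its nuisances if they succeed, and the null nuisances otherwise. In both constructions below, decoding is never wrong under a law $P'\ll P$. This gives \eqref{eq:curves} for $R\ge R_0$. For $R\le R_*$, it suffices that $n$ tags be decoded with probability at least $0.9$ whenever $n\KL(P'\|P)\le\kappa$. We also need an event $E$, determined by the $N+M$ tags, such that $\Pr(E)\ge\sqrt\delta$ and the tags carry no information about $\theta$ on $E$. By the definition of $R_0$, one of the next two cases applies.

\emph{Step 3a: $R_*\le L_0/(320(1+\kappa))$.}
Let the tag equal $\theta$ with probability $\xi=10(1+\kappa)/n$, and be blank otherwise. Then $\xi\le L_0/(8N)\le1/8$. Under $P$, $n$ tags are all blank with probability at most $e^{-10(1+\kappa)}$. By \eqref{eq:event}, this probability is at most $0.1$ under $P'$. Let $E$ be the event that all $N+M$ tags are blank. Then $\Pr(E)\ge(1-\xi)^{2N}\ge e^{-4N\xi}\ge\sqrt\delta$.

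\emph{Step 3b: $R_*\le\sqrt{L_0}/32$.}
Now $N\ge1024R_*^2$, so $n\ge256$. Put $S=\lfloor n(n-1)/6\rfloor$. Then $S\ge n^2/8\ge N^2/(128R_*^2)\ge8N$. Regard $\theta$ as an element of a large finite field $\mathbb F$. Enlarge the family by a parameter $\omega\in\mathbb F^S$, with an independent uniform prior. The tag is
\[
(j,\ z,\ \theta+\omega_jz),
\]
where $j$ is uniform on $\{1,\dots,S\}$ and $z$ is independent and uniform on $\mathbb F\setminus\{0\}$. Two tags with the same $j$ and different $z$ determine $\theta$.

By Maclaurin's inequality, the uniform law maximizes the probability that $n$ independent indices are distinct. Under any $P'$, this probability is therefore at most $e^{-n(n-1)/(2S)}\le e^{-3}<0.05$. Under $P$, two of the $n$ values of $z$ coincide with probability at most $n^2/(|\mathbb F|-1)$. By \eqref{eq:event}, this probability is at most $0.05$ under $P'$ if $\mathbb F$ is large enough. So decoding succeeds with probability at least $0.9$.

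Let $E$ be the event that all $N+M$ indices $j$ are distinct. Then
\[
\Pr(E)\ge\prod_{i<2N}(1-i/S)\ge e^{-4N^2/S}\ge e^{-512R_*^2}\ge\sqrt\delta .
\]
On $E$, after averaging over $\omega$, the third coordinates are independent and uniform given the first two, whatever $\theta$ is.

\emph{Step 4: conclusion.}
In both cases, $\Pr(E)$ does not depend on $\theta$. Given $E$, the tags are independent of $\theta$ and of the remaining data. On $E$, any estimator is therefore a randomized estimator for the base problem. By Step 1, its average probability of missing by at least $c\Psi$ exceeds $\sqrt\delta\cdot\sqrt\delta=\delta$. The same then holds for some member of the family.
\end{proof}

\end{document}
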